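# Streaming Restratification of Scalar Data with Inverse-Ackermann Memory Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of stratified random sampling (SRS) depends on how the strata are drawn and on how the sample is divided among them. We study making both choices in one pass, for records stratified on one numeric attribute with a known bounded range. Our benchmark is the best offline SRS of size $M$, over all partitions of the data and all allocations.

We present `RESTRAT`, a randomized algorithm that maintains a stratified random sample of $O(M\alpha(n))$ records, where $n$ bounds the stream length and $\alpha$ is the inverse Ackermann function. On every stream fixed in advance, its variance is at all times at most that of the benchmark. It stores $O(1)$ real numbers per sampled record. `RESTRAT` is *merge-only*: it never separates two records that it has placed in one stratum. We show a matching lower bound for this class. For $M\ge2$ and $n$ sufficiently large, a merge-only algorithm needs $\Omega(M\alpha(n))$ records to stay within any given constant factor of the benchmark, even with randomization and unlimited auxiliary memory.

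## 1 Introduction

Stratified random sampling divides a population into strata and draws a uniform sample within each. Its benefit depends heavily on the strata. Suppose that we estimate the sum of $\{1,2,3,101,102,103\}$ from two records. With one stratum, the variance is about $36{,}000$. With the strata $\{1,2,3\}$ and $\{101,102,103\}$, it is $12$.

On stored data, one can inspect the population before choosing the strata [12] and the allocation [17]. On a stream, the best choices change after most records have been discarded. Nguyen, Shih, Srivastava, Tirthapura and Xu [18] considered streams with $r$ predefined strata. They gave a variance-optimal offline allocation, `VOILA`, and a locally optimal streaming algorithm, `S-VOILA`. They also showed that a streaming algorithm that stays uniform within each predefined stratum loses a factor $\Omega(r)$ in the worst case. The first direction they leave open is restratification on a stream.

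The obstacle is that a stratum is easy to merge but hard to divide. Uniform samples of two strata can be combined into a uniform sample of their union. To divide a stratum at a new boundary, we would need the size of each part and a sample from each part. A poor grouping therefore persists, and it occupies memory for as long as it cannot be cheaply merged with another stratum. We determine how much memory such groupings must waste.

### 1.1 Our Contributions

Let $V_M^*$ be the least variance of any offline SRS of size at most $M$. Throughout, the stratification attribute is scalar and the stream is fixed in advance.

**– Streaming Restratification:** With a budget of $K\ge CM\alpha(n)$ records, for an absolute constant $C$, `RESTRAT` has variance at most $(CM/K)V_M^*\le V_M^*$ (Theorem 2). Its only parameter is $K$. We assume nothing about the distribution or order of the values, and the benchmark may sample small strata completely.

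**– Streaming Lower Bound:** For each $M\ge2$, each constant factor, and all sufficiently large $n$, no merge-only algorithm with $M\alpha(n)/20$ records stays within that factor of $V_M^*$ (Theorem 1). Thus $\Theta(M\alpha(n))$ is the right amount of memory for this class.

**– Predefined Strata:** When records come with $r\le M$ predefined strata, `RESTRAT` can be made to refine them. It then matches the variance of `VOILA` with $O(M\alpha(n))$ records, with no further dependence on $r$ (Corollary 1).

### 1.2 Related Work

Streaming SRS with predefined strata is studied in [2, 18]. InQuest [19] updates its strata between stream segments, and its analysis assumes a stationary stream. JanusAQP [15] repartitions a stratified synopsis using access to archived data. VarOpt [9] is a variance-optimal reservoir for a different objective, the average variance of subset sums. We know of no earlier one-pass SRS with a worst-case guarantee against the best stratification in hindsight.

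With one sample per stratum, the variance is the min-sum clustering objective with squared distances. For metric min-sum clustering, there are offline bicriteria approximations [4], coresets and streaming algorithms [11, 13]. The space bounds of the latter have logarithmic factors in $n$, and Dallal and Krauthgamer [13] show that their notion of coreset needs size $\Omega(\log n)$ even on the line. The merge-only model is the incremental clustering model of Charikar et al. [7]. The benefit of extra clusters in incremental methods is studied in [1].

We borrow several ideas. Choosing a center at random among arriving points comes from Meyerson [16], and repairing early decisions by merging appears in Fotakis [14]. Our price function is in the spirit of unbounded search [5], and the recursion over Ackermann levels resembles that for interval chains [3]. The count of scales in Lemma 6 is of the kind used for well-separated pair decompositions [6].

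## 2 Overview

### 2.1 Preliminaries

Each record has a value in a known bounded interval, scaled to $[0,1]$, and possibly other attributes. We write $x$ for both a record and its value. Arithmetic on reals is exact, logarithms are binary, and $X\lesssim Y$ means $X=O(Y)$ with an absolute constant.

**Variance.** Suppose that stratum $i$ has $n_i$ records, population variance $\sigma_i^2$, and sample size $1\le s_i\le n_i$. The usual unbiased estimate of the sum has variance [8]
$$V=\sum_i\frac{n_i^2\sigma_i^2}{s_i}\cdot\frac{n_i-s_i}{n_i-1},\tag{1}$$
where singleton strata contribute zero. We define $V_M^*$ as the minimum of (1) over all partitions of the records and all allocations with $\sum_i s_i\le M$. If the partition or allocation is random, the variance of the estimate is the expectation of (1).

A stratum with $s_i\le n_i/2$ contributes at least $n_i^2\sigma_i^2/(2s_i)$. A stratum with $s_i=1$ contributes exactly
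$$n_i^2\sigma_i^2=\sum_{\{x,x'\}\text{ in stratum }i}(x-x')^2.\tag{2}$$
The sum of the values could of course be stored exactly. Its variance serves as a measure of the sample's quality for queries not known in advance. By (2), with one sample per stratum it bounds the variance for every 1-Lipschitz function of the value (compare [10]).

**Definition 1.** A *merge-only algorithm with $K$ records* maintains, after each arrival, a partition of the records seen into at most $K$ strata. It also maintains an SRS of size at most $K$ on that partition. Two records that share a stratum continue to do so.

**The Ackermann hierarchy.** Let $A_1(i)=2i$. For $j\ge2$, let $A_j(0)=1$ and $A_j(i)=A_{j-1}(A_j(i-1))$. For $i\ge1$ these numbers are monotone in both arguments. Also $A_j(1)=2$, $A_2(i)=2^i$, and $A_j(i+1)\ge2A_j(i)$ for $j\ge2$. Put $\alpha(n)=\min\{j\ge1:A_j(j)\ge n\}$.

### 2.2 Solution Overview

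The lower bound (Section 3) repeatedly forces an algorithm to mix a rare large value with many small ones. No two of the resulting strata can be merged cheaply, while an offline sampler simply separates the rare values from the rest.

`RESTRAT` (Section 4) gives each stratum an interval from which it receives new records. A stratum surrenders part of its interval only after the data has paid for the change. The prices have a bounded total, which bounds the growth of the stratum. They are concentrated at Ackermann numbers, so that a boundary crossing a sparse region soon meets a price that the data cannot pay. When memory overflows, we merge the cheapest admissible pair of neighbors.

The analysis (Section 5) shows that some merge is always cheap. Expensive pairs that cannot be charged to the offline solution lie in $O(M)$ sparse regions. The prices leave room for only about $\alpha(n)$ such pairs in each.

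## 3 A Lower Bound for Merge-Only SRS

A *round* with parameter $N$ uses a complete ordered tree with $K+1$ levels and arity $2K^2N$. Each node is a record. Values increase in post-order, and records arrive in pre-order. A node *finishes* when its whole subtree has been processed.

**Lemma 1.** *For any randomized merge-only algorithm with $K$ records, started in any random state, there is an internal node $v$ and a node $w$, equal to $v$ or an ancestor of $v$, with the following property. When $v$ finishes, the stratum of $w$ contains at least $N$ records of the round with probability at least $1/(2K^2)$.*

*Proof.* Fix the state and the coins. Call a node *joined* if, when it finishes, it shares a stratum with a proper ancestor. Call an internal node *heavy* if, when it finishes, its stratum or that of an ancestor contains $N$ or more records of the round. An internal node that is not heavy has fewer than $KN$ joined children.

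Every root-to-leaf path contains a joined node, because two of its $K+1$ nodes share a stratum once the leaf is processed. A uniformly random path steps from a non-heavy node to a joined child with probability at most $K\cdot KN/(2K^2N)=1/2$. Hence it contains a heavy node with probability at least $1/2$. Average over the coins, the paths, and the at most $K^2$ choices of $(v,w)$ on a path. ∎

We stop the round when $v$ finishes, and *mark* $w$. Call $w$ and its ancestors *high*, and the other records sent in the round *low*. There are at most $K$ high records, and all low records are smaller than $w$.

**Theorem 1.** *Fix $M\ge2$ and $C\ge1$, and let $n$ be sufficiently large in terms of $M$ and $C$. For every randomized merge-only algorithm with $K\le M\alpha(n)/20$ records, there is a stream of at most $n$ records on which its variance exceeds $CV_M^*$.*

*Proof.* Put $q=(2K^2)^{-(K+M)}$ and $G=\lceil16KCM/q\rceil$. Choose an integer $z_0\ge\max\{6,K(K+1)\}$ such that, for all $z\ge z_0$, the tree with $N=Gz^2$ has at most $2^z$ nodes. We can take $z_0$ polynomial in $K$, $M$ and $C$.

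*The construction.* A *block* is a sequence of rounds with an integer state $z$, initially $z_0$. We define the rounds together with functions $g_R$, starting from $g_0(z)=z$. Suppose that $R\ge1$ rounds remain and the state is $z$. Use the tree with $N=Gz^2$, and let $B$ be its number of nodes. Give it the values $1/z_1>\dots>1/z_B$, where
$$z_1=2^{z+1},\qquad z_{i+1}=2g_{R-1}(z_i),\qquad g_R(z)=z_{B+1}.$$
If the marked record has value $1/z_i$, the next state is $z_i$.

By induction, the final state $z_f$ satisfies $z_f\le g_{R-1}(z_i)\le z_{i+1}\le g_R(z)$. The number of records sent in the block never exceeds the state at the end of the current round. Thus a block has at most $z_f$ low records, each of value at most $1/z_f$.

Send $\lfloor M/2\rfloor$ blocks, each with $R=\lceil(K+1)/\lfloor M/2\rfloor\rceil$ rounds, translated by $0,2,4,\dots$. Rescaling to $[0,1]$ will not affect variance ratios. In each round, apply Lemma 1 conditioned on the success of all earlier rounds. This defines a fixed stream on which all rounds succeed with probability at least $q$.

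*The offline variance.* In each block, make one stratum of the low records and one of the high records. There are at most $KR\le z_0$ high records, each of value at most $1/z_0$ before translation. With one sample each, both strata contribute at most $1$. So $V_M^*\le M$.

*The streaming variance.* Suppose that all rounds succeed. There are at least $K+1$ marked records, so two of them end in one stratum. Let $z$ be the state at the start of the later one's round. The stratum contains $Gz^2\ge2K$ records of that round, each at distance at least $1/(2z)$ from the earlier marked record. Its sum (2) is at least $G/4$, and it has at most $K$ samples. The overall variance is therefore at least $qG/(8K)>CM$.

*The length.* We claim that $g_R(z)\le A_{2R+2}(z)$ for $z\ge z_0$. This holds for $R=0$. For $R\ge1$ and $j=2R$, induction gives $z_{i+1}\le A_j(A_j(z_i))$. Hence
$$g_R(z)\le A_{j+1}(z+1+2B)\le A_{j+1}(2^{z+2})\le A_{j+1}(A_{j+2}(z-1))=A_{j+2}(z).$$
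Write $\alpha=\alpha(n)$. For large $n$ we have $2R+2\le\alpha-2$ and $z_0+M\le2^{\alpha-2}$. The stream length is then at most
$$MA_{\alpha-2}(z_0)\le A_{\alpha-2}(z_0+M)\le A_{\alpha-1}(\alpha-1)<n.\qquad∎$$

## 4 `RESTRAT`: Streaming Restratification

### 4.1 The Algorithm

The algorithm maintains at most $K\ge3$ *cells*. A cell $J$ consists of a stratum of $|J|\ge0$ records and a nonempty interval, its *territory*. The territories partition $[0,1]$. A cell's records need not lie in its current territory. Initially there is one empty cell. Let $\Lambda=2^{14}$.

**Birth.** When a nonempty cell is created, we fix three parameters:

- $m$, its number of records;
- $y$, the point in the closure of its territory that minimizes $\sum_x(x-y)^2$;
- $\lambda\ge0$, defined by $m\lambda^2=\sum_x(x-y)^2$.

Its *load* is $m\lambda$. An empty cell has load zero.

**Gates.** Define the nonincreasing price function
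$$T(t)=\sum_{i,j\ge1:\ A_j(i)>t}\frac1{i(i+1)\,j(j+1)}\ \le1.$$
A *gate* of a cell has an origin $o$ and a radius $\eta$. It assigns a record $x$ the *depth* $\big|\log(|x-o|/\eta)\big|$ and the *weight* $\max\{1,(x-o)^2/\eta^2\}$. It accepts $x$ if the total weight it has accepted, including $x$, would be at most $m\,T(\operatorname{depth}(x))$. Otherwise it rejects $x$. A gate of radius zero always rejects.

**Cuts.** A cell is born *uncut* and is cut at most once. The cut takes place when it has received $\Lambda m$ *near* records, as defined in Algorithm 1. Choose one of these uniformly at random, and call its value $c$.

Let $W$ be the current territory and $h$ the power of two with $16h\le|W|<32h$. Let $c'$ be a multiple of $h$ nearest to $c$. The cell keeps $W\cap(c,\infty)$ if the midpoint of $W$ is at least $c'$, and $W\cap(-\infty,c)$ otherwise. The rest becomes an empty cell.

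Put $\kappa=\min\{\lambda,|W|\}/8$, and let $w$ be the point at distance $\kappa$ from $c$ on the kept side. That side has length at least $|W|/4$, so it contains $(w-\kappa,w+\kappa)$.

**Merges.** Two adjacent cells form an *admissible pair* if their combined territory has length at least the $\kappa$ of each member that has been cut. Merging them creates a new cell from the union of their strata and territories. The *load of the pair* is the load that this cell would have.

> **Algorithm 1: `RESTRAT`, processing a record $x$**
>
> 1. Let $J$ be the cell whose territory contains $x$.
> 2. If $J$ is empty, replace it by a new cell with the same territory and stratum $\{x\}$.
> 3. Else, if $J$ is uncut and $|x-y|\le4\lambda$, add $x$ to $J$ as a *near* record. If $\lambda>0$ and this is the $\Lambda m$-th near record since the birth of $J$, cut $J$.
> 4. Else, offer $x$ to one of the three gates of $J$:
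>    - if $J$ is uncut, its *first outer gate*, with origin $y$ and radius $4\lambda$;
>    - if $J$ is cut and $|x-c|\ge\kappa$, its *second outer gate*, with origin $c$ and radius $\kappa$;
>    - if $J$ is cut and $|x-c|<\kappa$, its *inner gate*, with origin $c$ and radius $\kappa$.
>
>    If the gate accepts, add $x$ to $J$. If it rejects, divide the territory at $x$. Cell $J$ keeps the side toward the origin for an outer gate, and the side away from it for the inner gate. The other side, including the point $x$, becomes a new cell with stratum $\{x\}$.
> 5. If there are $K+1$ cells, merge an admissible pair of least load.

We call cuts and rejections *releases*. During the life of a cell, its territory changes only through releases. Its closure contains $y$ until the cut and $w$ afterwards.

Each nonempty cell keeps one uniformly random record by reservoir sampling. A merge chooses between the two stored records in proportion to the stratum sizes. These choices use separate coins and never affect the partition. Given the partition, we therefore have an SRS with one record per stratum.

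A cell needs only its first two moments, its parameters, a few counters, and a size-one reservoir for $c$. With a search tree and a heap, an update takes $O(\log K)$ operations and at most one evaluation of $T$.

### 4.2 Invariants

**Lemma 2.** *Suppose that a gate rejects a record $x$ of depth at most $t$, and let $t'\ge t$. Among $x$ and the records the gate has accepted, those of depth at most $t'$ have total weight at least $m(T(t)-T(t'))$.*

*Proof.* All these records together weigh more than $mT(t)$. Those of depth greater than $t'$ weigh at most $mT(t')$, since the last of them was accepted. ∎

For a point $p$ and a set of records $J$, write $Q_p(J)=\sum_{x\in J}(x-p)^2$.

**Lemma 3.** *The following hold at all times for each nonempty cell $J$.*

*(a) $Q_y(J)\lesssim m\lambda^2$, and at least $3m/4$ of the records present at birth are within $2\lambda$ of $y$. If $\lambda>0$, then $|J|\lesssim m$.*

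*(b) If $\lambda>0$, then $Q_p(J)\lesssim m(\lambda+|y-p|)^2$ for every $p$. The reverse inequality holds if $|y-p|\ge3\lambda$ or if $J$ is cut.*

*(c) If $W$ is the territory of $J$, then $|J|\operatorname{dist}(p,W)^2\lesssim Q_p(J)$ for every $p$.*

*(d) If $J$ is cut, then $\kappa=\Theta(\lambda)$. Every uncut cell or admissible pair, with records $U$ and territory $W$, satisfies*
$$\sum_{x\in U}\operatorname{dist}(x,W)^2\le\Lambda|U||W|^2.\tag{3}$$

*Proof.* (a) If $\lambda=0$, all records equal $y$. Otherwise there are at most $\Lambda m$ near records, each gate accepts weight at most $m$, and $|c-y|\le4\lambda$. This gives both upper bounds. The claim about $3m/4$ records is Markov's inequality.

(b) The upper bound, and the lower bound for $|y-p|\ge3\lambda$, follow from (a). For a cut cell it remains to show $Q_p(J)\gtrsim m\lambda^2$. Let $x'$ be the near record closest to $p$. It lies in the birth territory. By the choice of $y$, summing over the birth records,
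$$m\lambda^2\le\sum_x(x-x')^2\le2\sum_x(x-p)^2+2m(x'-p)^2\le2Q_p(J).$$

(c) The inequality holds for new singletons. Merges and additions of records inside the territory preserve it with the same constant, so we need only check releases. A cut cell has $\operatorname{dist}(p,W)\le|w-p|\le5\lambda+|y-p|$, and (a) and (b) apply. A rejection by an uncut cell increases $\operatorname{dist}(p,W)$ only if $|y-p|>4\lambda$. The distance remains at most $|y-p|$, so (a) and (b) apply again. The case $\lambda=0$ is immediate.

(d) We use induction over time. Inequality (3) holds at birth, and additions preserve it until the first rejection. After a rejection, an uncut cell has $|W|\ge4\lambda$ and its near records lie in $W$. Its other records contribute at most $17m\lambda^2$, so (3) still holds.

At a cut, either $|W|\ge4\lambda$ or the territory is unchanged since birth. In the latter case, (3) at birth gives $\lambda\le(\sqrt\Lambda+1)|W|$. So $\mu=8\kappa=\min\{\lambda,|W|\}$ satisfies $\lambda\le2\sqrt\Lambda\,\mu$, and $\kappa=\Theta(\lambda)$.

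Near records are within $4\mu$ of $y$, and $|w-y|\le5\mu$. The records present at the cut have
$$\sum_x(x-y)^2\le17m\lambda^2+16\Lambda m\mu^2\le84\Lambda m\mu^2\le84|J|\mu^2.$$
Later records add at most $2m\kappa^2$ to $Q_w(J)$. Therefore
$$Q_w(J)\le(2\cdot84+2\cdot25)|J|\mu^2+2m\kappa^2\le\Lambda|J|\kappa^2.$$
Each member of an admissible pair thus satisfies (3) with respect to the combined territory. Add the two inequalities. ∎

**Lemma 4.** *Any four consecutive cells contain an admissible pair.*

*Proof.* This is clear if none has been cut. Otherwise, let $J$ be the one that was cut first. On one side of $J$ there are at least two of the four cells. Take the two nearest to $J$.

If one of these was cut, its interval $(w-\kappa,w+\kappa)$ was then disjoint from the territory of $J$, and it still is. The closure of the pair's territory reaches from $J$ to $w$. Its length is therefore at least $\kappa$. ∎

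In particular, Step 5 is always possible. The next lemma is the reason for rounding $c$: it prevents a long sequence of cuts near a point from gradually shrinking a territory around it.

**Lemma 5.** *For every $p$ and $b>0$ there is a closed interval $I$, with $[p-b,p+b]\subseteq I\subseteq[p-200b,p+200b]$, that has the following property. If a territory $W\not\subseteq I$ is cut at $c\in[p-b,p+b]$, the kept part is not contained in $I$.*

*Proof.* There are two powers of two $h$ in $(4b,16b]$. The odd multiples of $h/2$ for one are more than $2b$ away from those for the other. So for one of them, all points of $[p-b,p+b]$ have the same unique nearest multiple $p'$ of $h$. Take $I=[p'-12h,p'+12h]$.

If $W$ leaves $I$ on both sides, there is nothing to prove. Suppose that it leaves only on the left, the other case being symmetric. We show that its midpoint is less than $c'$.

- If $16h\le|W|<32h$, then $c'=p'$ and the midpoint is less than $p'$.
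- If $|W|<16h$, then $c'\ge p'-h$ and the midpoint is less than $p'-4h$.
- If $|W|\ge32h$, then $c'\ge p'-3|W|/64$ and the midpoint is at most $p'-|W|/8$. ∎

## 5 The Variance of `RESTRAT`

Fix a stream of $n$ records, and put $k=3M$. Let $F$ be the largest load of any cell created. By Lemma 3(a), the variance given the final partition is $O(KF^2)$. Our task is to bound $F$.

### 5.1 Charging to the Offline Solution

Take an optimal offline SRS, and break each stratum with $s_i>n_i/2$ into singletons. This leaves at most $2M$ parts. By (1) and the Cauchy–Schwarz inequality, they satisfy $\sum_u n_u\sigma_u\le\sqrt{2MV_M^*}$.

Let $c_u$ be the mean of part $u$, and let $\rho_u=\sigma_u+\xi$ for an arbitrarily small $\xi>0$. Define
$$f_u(x)=\rho_u+\frac{(x-c_u)^2}{\rho_u},\qquad f=\min_uf_u,\qquad\Phi=\sum_xf(x)\le\sqrt{8MV_M^*}+n\xi.\tag{4}$$

Let $\nu$ be the measure with unit mass at every record and, for every cut, an additional *atom* of mass $m$ at its point $c$. Call a number $H\ge\Phi/k$ *valid* if
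$$Y(H):=\sum_{\text{cuts}}\min\{1,\,mf(c)/H\}\le k.$$
Until Section 5.3, we fix an execution with $F>0$ and a valid $H$. Put $\gamma=2+H/F$.

The lower envelope $f$ has at most $2k-1$ pieces, since two distinct parabolas meet at most twice [20]. Let $P$ consist of $0$, $1$, the breakpoints of $f$, all points $c_u$ and $c_u\pm\rho_u$, and the at most $k$ atoms with $mf(c)\ge H$. The integral of $f\,d\nu$ outside $P$ is at most $2kH$. By adding at most $2k$ points to $P$, we ensure that this integral is at most $H$ on each *gap*, meaning an open interval between consecutive points of $P$. Note that $|P|=O(k)$ and $f(x)\ge2\operatorname{dist}(x,P)$.

Consider the moment just before a merge of load $F$. By Lemma 4, we can select $\lfloor(K+1)/4\rfloor$ disjoint admissible pairs, each of load at least $F$. From now on, *pair* means one of these.

For an *annulus* $\Gamma=\{x:\delta<|x-p|<\Delta\}$, we say that

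- $\Gamma$ is *count-sparse* if $\nu(\Gamma)\lesssim H/\Delta$;
- $\Gamma$ is *variance-sparse* if $\int_\Gamma(x-p)^2\,d\nu\lesssim H\delta$.

For a pair whose territory lies on one side of $p$, let $a<b$ be the distances from $p$ to the ends of that territory.

**Lemma 6.** *There are $O(k)$ annuli, each count-sparse or variance-sparse and each with $\Delta/\delta\le n$, to which all but $O(k+\Phi/F)$ pairs can be assigned. The territories assigned to an annulus lie in one of its two components. They satisfy $b\ge(1+\varepsilon)a$, where $\varepsilon=1/(4\sqrt\Lambda)$.*

*Proof.* By (3), a pair with records $U$ and territory $W$ satisfies
$$|U||W|\gtrsim F.\tag{5}$$
Divide each gap at its midpoint into two *half-gaps*. Discard the $O(k)$ pairs whose territory touches a point of $P$ or a midpoint. Each remaining pair lies in a half-gap. We measure $a$ and $b$ from that half-gap's endpoint $p\in P$.

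*Pairs paid for by $\Phi$.* If $|W|\le\varepsilon a$, then by (3) most records of $U$ are within $a/2$ of $W$, where $f\ge a$. By (5), $\sum_{x\in U}f(x)\gtrsim F$. The same holds if $a$ exceeds a large constant times $F$, because by Lemma 3(a) every record of $U$ is within $O(F)$ of $W$. Discard these $O(\Phi/F)$ pairs.

The others have $b\ge(1+\varepsilon)a$, $a\lesssim F$, and $b\gtrsim F/n$. After discarding $O(1)$ more per half-gap, they have $F/n<a<b<F$.

*Counting scales.* For a half-gap of length $g$, call the range $[2^j,2^{j+1})$ *busy* if $2^j\le g$ and the range contains $|q-p|$ for some $q\in P$. We claim that there are $O(k)$ busy ranges over all half-gaps.

Suppose that range $j$ is busy for $e_j$ half-gaps. These are disjoint and have length at least $2^j$. We can therefore choose $\Omega(e_j)$ of them whose endpoints $p$ are at least $2^{j+3}$ apart. Let $N_j$ be the largest size of a subset of $P$ with pairwise distances at least $2^j$, and take a subset $S$ attaining $N_{j+2}$. For each chosen half-gap, one of $p,q$ is at distance at least $2^{j-1}$ from $S$. Adding these points to $S$ gives $N_{j-1}\ge N_{j+2}+\Omega(e_j)$. Summing over $j$ proves the claim.

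*The annuli.* For each half-gap, divide the distances $(F/n,\min\{F,g\})$ at the ends of the busy ranges. Discard the $O(k)$ pairs that meet a busy range. There remain $O(k)$ ranges, each containing no distance from its $p$ to $P$. Write such a range as $(\delta/2,2\Delta)$. All but $O(1)$ of its pairs lie in the corresponding annulus $\Gamma$.

Neither component of $\Gamma$ meets $P$, so $\int_\Gamma f\,d\nu\le2H$. Every $c_u$ is within $\delta/2$ of $p$ or at least $2\Delta$ from it. Hence $f(x)$ and $f(2p-x)$ are within a factor of $9$ for $x\in\Gamma$. On the half-gap, $f=f_u$ for a single $u$.

If both points $c_u\pm\rho_u$ are within $\delta/2$ of $p$, then $f_u(x)\ge(x-p)^2/(2\delta)$ on $\Gamma$, and $\Gamma$ is variance-sparse. Otherwise $|c_u-p|+\rho_u\ge2\Delta$. Then $f_u\ge\Delta/2$ on $\Gamma$, and $\Gamma$ is count-sparse. ∎

### 5.2 Counting the Pairs in an Annulus

Fix one of these annuli together with its type, and put $L=\log(\Delta/\delta)\le\log n$. Call an assigned pair *interior* if
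$$C_0\gamma\delta\le a<b\le\Delta/(C_0\gamma),$$
where $C_0$ is a sufficiently large absolute constant. All but $O(\log\gamma)$ assigned pairs are interior. Associate with each interior pair the interval
$$[D,E]=\begin{cases}[\log(\Delta/b),\ \log(\Delta/a)]&\text{in a count-sparse annulus,}\\ [\log(a/\delta),\ \log(b/\delta)]&\text{in a variance-sparse annulus.}\end{cases}$$
These intervals lie in $[0,L]$, have disjoint interiors, and have length $\Omega(1)$.

**Lemma 7.** *All interior pairs, with at most one exception, satisfy*
$$\omega:=\inf_{0\le t\le E+10}\big(T(t)-T(t+L-E-10)\big)\lesssim\gamma2^{-D}.\tag{6}$$

*Proof.* Let $U$ be the records of the pair. We may assume that $\omega>0$, and we have $\omega\le1$.

In each of the two cases below, we choose a region that contains the pair's territory, and trace the records of $U$ whose values lie outside it. When such a record arrived, the territory of its cell was not contained in the region. Now it is. Consider the last event at which the territory of its cell became contained in the region. This event is a release, because merges only enlarge territories. Call the cell, as it stands just after that release, an *entry*.

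Since we take the last such event, distinct entries are distinct cells and hold disjoint subsets of $U$. We will charge an entry only to its own records, its own atom, and the record rejected at its release. A record is rejected at most once, so each part of $\nu$ is charged at most twice.

**Count-sparse annulus.** By (3) and (5), $Q_p(U)\lesssim|U|b^2$ and $|U|\gtrsim F/b$. Only $O(H/\Delta)$ records of $U$ lie in $\Gamma$, and only $O(|U|b^2/\Delta^2)$ lie beyond it. The pair is interior, so at least half of $U$ is within $\delta$ of $p$. Trace these records, taking as the region the complement of $Z=(p-a,p+a)$.

Each entry has $\lambda>0$. Otherwise $y$ would equal the traced value, and the territory would meet $Z$. By Lemma 3(a), the birth sizes $m$ of the entries sum to $\Omega(|U|)$.

If an entry is uncut, its rejected record lies between $y$ and $Z$, so $|y-p|\ge a+4\lambda$. Thus Lemma 3(b) gives $Q_p\gtrsim m(\lambda+|y-p|)^2$ for every entry. Discard the entries with $\lambda+|y-p|\ge\Delta/10$. Their birth sizes sum to $O(|U|b^2/\Delta^2)$, so the others still sum to $\Omega(|U|)$. We charge each of them to a mass of $\Omega(m\omega)$ in $\Gamma$.

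1. *The entry is uncut.* Its birth records within $2\lambda$ of $y$ number at least $3m/4$, and they lie in $\Gamma$.

2. *The entry is cut and $|c-p|>\delta$.* Its atom lies in $\Gamma$.

3. *The entry is cut and $|c-p|\le\delta$.* The release was not the cut, which leaves the territory adjacent to $c\in Z$. It was not an outer rejection either: the kept part would lie between $c$ and a released point of $Z$, and hence inside $Z$. So the inner gate rejected a record $x\notin Z$, and $a/2\le|x-c|<\kappa$.

   Apply Lemma 2 with $t=\log(2\kappa/a)\in[0,E+1]$ and $t'=\log(\kappa/3\delta)\ge t+L-E-3$. It gives at least $m\omega$ records whose distance from $c$ is in $[3\delta,\kappa)$. These lie in $\Gamma$.

Thus $\omega F/b\lesssim\nu(\Gamma)\lesssim H/\Delta$, which gives (6).

**Variance-sparse annulus.** Put $Q=Q_p(U)$. Lemma 3(c) gives $|U|a^2\lesssim Q$. Evaluating the load at the end of the territory nearer to $p$, we get
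$$F^2\le2|U|\,(Q+|U|a^2)\lesssim Q^2/a^2.$$
So $Q\gtrsim Fa$. Records within $\delta$ of $p$ contribute $O(Q\delta^2/a^2)$ to $Q$, and records in $\Gamma$ contribute $O(H\delta)$. The pair is interior, so the records at distance at least $\Delta$ contribute at least $Q/2$. Trace these records, taking as the region the interval $I$ of Lemma 5 for $p$ and $b$. We have $I\subseteq I^*:=[p-\Delta/100,p+\Delta/100]$.

Each entry has $\lambda>0$, since otherwise the traced value would equal $y\in I$. The values $Q_p$ of the entries sum to at least $Q/2$.

Call an entry *exceptional* if it is cut and $\kappa\ge\Delta/10$. Since $w\in I$, its territory just after the cut contained a neighborhood of $I^*$. From then on, the cell holding its records always has a territory whose closure meets $I^*$. No other cell can subsequently own a neighborhood of $I^*$. So at most one interior pair has an exceptional entry, and we exclude that pair.

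For an entry, let $(o,\eta)=(y,4\lambda)$ if it is uncut and $(o,\eta)=(c,\kappa)$ if it is cut. Then $|o-p|<\Delta/5$, and Lemma 3 gives $Q_p\lesssim m(\eta+|o-p|)^2$. Discard the entries with $\eta+|o-p|\le20\delta$. Together they have $Q_p\lesssim|U|\delta^2\lesssim Q\delta^2/a^2$. We charge each remaining entry to a part of $\int_\Gamma(x-p)^2\,d\nu$ that is $\Omega(\omega)$ times its own $Q_p$.

1. *The entry is uncut and $|y-p|\ge3\lambda$.* Then $|y-p|>8\delta$. Its birth records within $2\lambda$ of $y$ lie in $\Gamma$ and contribute $\Omega(m|y-p|^2)$.

2. *The entry is cut and $|c-p|\ge\min\{b,3\kappa/4\}$.* Then $c\in\Gamma$. Since $w\in I$, we have $\kappa\le|c-p|+200b$, and hence $\kappa\lesssim|c-p|$. The atom contributes $m|c-p|^2$, which suffices.

3. *Otherwise,* $o\in I$, $|o-p|<3\eta/4$, and $\eta>11\delta$. By Lemma 5, the release was not the cut. It was not an inner rejection, which releases only points between $c\in I$ and $w\in I$. So the outer gate with origin $o$ rejected a record $x\in I$, and $\eta\le|x-o|\le400b$.

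   Apply Lemma 2 with $t=\log(400b/\eta)\in[0,E+10]$ and $t'=\log(\Delta/2\eta)\ge t+L-E-10$. It gives records $x'$ of total weight at least $m\omega$ with $\eta\le|x'-o|\le\Delta/2$. They satisfy $|x'-p|\ge|x'-o|/4$. They therefore lie in $\Gamma$ and contribute at least $m\omega\eta^2/16$.

Thus $\omega Fa\lesssim\omega Q\lesssim H\delta$, which gives (6). ∎

**Lemma 8.** *Each annulus is assigned $O(\alpha(n)+\log\gamma)$ pairs.*

*Proof.* It suffices to count the intervals that satisfy (6) and have $D\ge C_1(\alpha(n)+\log\gamma)$, for a large constant $C_1\ge10$. A term of $T$ with $i,j\le2D$ is at least $(2D+1)^{-4}$, which exceeds the bound in (6). So for each such interval there is a $t\in[0,E+10]$ such that
$$(t,\ t+L-E-10]\ \text{ contains no }A_j(i)\text{ with }1\le i,j\le2D.\tag{7}$$

Suppose that $D\ge L/4$. The window in (7) lies in $(0,L]$, and taking $j=1$ shows that it contains no even integer. Hence $E>L-12$, which holds for $O(1)$ intervals. At most one interval has $D<L/4\le E$.

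It remains to count the intervals with $E<L/4$. For these, $t<L/2$ and the window contains $(t,L/2]$. Define the *level* of the interval as the least $j$ with $A_j(\lfloor D\rfloor)\ge L$. Since $2D<L\le n$ and $D\ge\alpha(n)$, we have $2\le j\le\alpha(n)$.

Let $i\ge1$ be least with $A_j(i)>t$. Then $i\le D$, so (7) gives $A_j(i)>L/2$. In particular $i\ge2$, and
$$A_{j-1}(\lfloor t\rfloor)\ge A_{j-1}(A_j(i-1))=A_j(i)>L/2.$$
If $j\ge3$, then $A_{j-1}(\lfloor t\rfloor+1)>L$. Every interval starting beyond $E+11$ then has a smaller level. If $j=2$, then $t>L/4$, and none of the remaining intervals starts beyond $E+10$. Each level therefore has $O(1)$ intervals. ∎

### 5.3 The Variance Guarantee

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every fixed stream of $n$ values in $[0,1]$ and every $M\ge1$, `RESTRAT` with $K\ge CM\alpha(n)$ records has variance at most $(CM/K)\,V_M^*\le V_M^*$.*

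*Proof.* By Lemmas 6 and 8, every valid $H$ satisfies
$$K\lesssim\Phi/F+k\,\alpha(n)+k\log(2+H/F)\tag{8}$$
whenever $F>0$. Let $H=\theta\Phi/k$ with $\theta\ge e$, and let $C_2$ be a large constant. If $F\ge C_2\theta\Phi/K$, the right side of (8) is at most
$$K/C_2+k\,\alpha(n)+k\log(2+K/k).$$
This contradicts (8) when $C$ and $C_2$ are large. Therefore
$$\Pr[F\ge C_2\theta\Phi/K]\le\Pr[Y(H)>k].$$

The reservoir for $c$ is not consulted before its cut. Given the history up to a cut, $c$ is thus uniform among the cell's $\Lambda m$ near records. The corresponding term $Y_i\in[0,1]$ of $Y(H)$ has conditional mean $\mu_i\le\sum_xf(x)/H$, where the sum is over those records. A record is a near record of at most one cell, so $\sum_i\mu_i\le\Phi/H=k/\theta$ in every execution.

By convexity, the conditional expectation of $\theta^{Y_i}$ is at most $e^{(\theta-1)\mu_i}$. The partial products of $\theta^{Y_i}e^{-(\theta-1)\mu_i}$ therefore form a supermartingale, and $\mathbb E[\theta^{Y(H)}]\le e^k$. Since $k\ge3$,
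$$\Pr[F\ge C_2\theta\Phi/K]\le(e/\theta)^k\le(e/\theta)^3.$$
Integrating gives $\mathbb E[F^2]\lesssim\Phi^2/K^2$. The variance is $O(K\,\mathbb E[F^2])=O(\Phi^2/K)$. Apply (4) and let $\xi\to0$. ∎

The algorithm knows neither $M$ nor $n$, so Theorem 2 applies to every prefix of the stream.

**Corollary 1.** *Suppose that each record also belongs to one of $r\le M$ predefined strata. With $O(M\alpha(n))$ records, one can maintain an SRS that refines these strata and whose variance is at most that of every offline SRS of size $M$ that refines them. This includes the optimal allocation on the predefined strata themselves.*

*Proof.* Translate the $r$ value ranges onto disjoint unit intervals. This does not change the variance of any SRS that refines the predefined strata. Start with one empty cell per interval, and never merge across intervals. In the analysis, add the $2r$ endpoints to $P$. Lemma 4 still supplies at least $(K+1)/4-r$ disjoint pairs, and the rest is unchanged. ∎

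This is consistent with the $\Omega(r)$ bound of [18], which requires the sample to be uniform within each predefined stratum.

## 6 Conclusions

For a scalar attribute, a one-pass stratified sample of $O(M\alpha(n))$ records matches the best size-$M$ stratified sample chosen in hindsight. For merge-only algorithms and long streams, this order of memory is necessary. The results are asymptotic: our constants are large, and we have not evaluated the algorithm experimentally.

Three questions remain open: (1) whether the same bound holds for several stratification attributes, (2) whether a deterministic choice of strata can achieve it with $O(1)$ numbers per stratum, and (3) whether an algorithm that also divides strata can maintain an SRS that matches $V_M^*$ in $O(M)$ total space.
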